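# Set Membership identification in Sobolev spaces within a factor 1+ε of the radius of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case identification of a function and its first derivatives from noisy samples. Novara, Nicolì and Calafiore showed that a model consistent with the data has Sobolev error at most twice the radius of information. In fixed dimension, we reduce this factor to $1+\varepsilon$ with a deterministic polynomial-time method, for arbitrarily placed samples. No noise assumption is added when the error is measured uniformly, or when only function values are measured. Otherwise, the derivative noise bounds must have a safety margin and be at least of the order of the square root of the output noise bound. In dimension three or more, neither condition can be dropped and the square root is the exact threshold exponent, unless P = NP. We also obtain uncertainty bounds that use the function and derivative data jointly and are tight up to $1+\varepsilon$.

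## 1 Introduction

Let a discrete-time system be described by
$$y_{t+1}=f_o(x_t)+\nu_{t+1},$$
where $x_t\in\mathbb R^n$ collects past inputs and outputs and $\nu_t$ is a bounded disturbance. Multi-step prediction and control design depend on the sensitivities of a model as well as on its values. For this reason, Novara, Nicolì and Calafiore [1] proposed to identify $f_o$ in a Sobolev norm.

Their main optimality result [1, Theorem 4] assumes Lipschitz bounds on the model residue and on its derivatives. It states that a model consistent with the data is *almost-optimal*: its worst-case error is at most $2\mathcal R$. Here $\mathcal R$, the radius of information, is the least worst-case error of any model. We ask whether $\mathcal R$ itself can be approached in polynomial time.

**Remark 1.** The factor 2 cannot be lowered by a better analysis of the same model. In the notation of Section 3, take one sample with $\tilde z^0=\mu^0=1$, with $\tilde z^i=0$ and $\mu^i=1$ for $i\ge1$, and let all Lipschitz constants equal $t$. Method 1 of [1] returns the zero function, as does minimum-norm fitting. The constant 2 is feasible, so the worst-case error is at least 2. The constant model 1 has worst-case error at most $1+(n+1)t$. ⋆

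*Related literature.* The factor 2 for consistent models is classical [3] and remains the standard general guarantee; see the survey [4]. The optimal learning procedures of [5] achieve any constant above 2. For Lipschitz functions with $\mathcal L_p$ error, the midpoint of the pointwise bounds is optimal [2], but this does not carry over to Sobolev norms [1, Remark 3]. Optimal models, or Chebyshev centers, can be computed for polytopes in the $\ell_\infty$ norm [6] and in certain Hilbert settings [7].

The closest analytic work is that of Fefferman [8], who computes interpolants of prescribed jets whose *norm* is within $1+\varepsilon$ of the least possible. That is a convex minimization problem, and by Remark 1 a small norm does not give a factor below 2 for the *error*. Merely evaluating a worst-case error requires maximizing a norm over a convex set. Exhaustive search is too slow: $\mathcal R$ can be of order $L^{-1/n}$ for $L$ samples, and a net of the smoothness class at that accuracy has size exponential in $L$. We know of no earlier polynomial-time method with a factor below 2 for the problem of [1].

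Several of our tools are borrowed. Lemma 1 is a variant of the extension from fine nets in [8], which is also the source of the idea of cutoffs varying slowly across scales. Shifted grids and dynamic programming on them come from geometric approximation algorithms [9,10,11], and list trimming from multiobjective optimization [12]. The hardness proof adapts Saxe's idea of encoding logic by distances on a line [13].

*Main contributions.* Let $p$ be the exponent of the Sobolev norm, and let (A1), (A2) be the noise conditions of Section 3. For fixed $n$ we prove the following.

| Setting | Factor attainable in polynomial time |
|---|---|
| $p<\infty$, under (A1) and (A2) | $1+\varepsilon$ (Theorem 1) |
| $p<\infty$, function values only | $1+\varepsilon$ (Corollary 1) |
| $p=\infty$ | $1+\varepsilon$ (Theorem 2) |
| $p<\infty$, $n\ge3$, with (A1) or (A2) dropped | not $1+\varepsilon_0$, unless P = NP (Theorem 3) |

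The main step is a decomposition (Lemma 4). Up to an error $\varepsilon\mathcal R$, every feasible residue is a sum of disjointly supported pieces of bounded complexity, and this sum still satisfies the output noise bound exactly. Theorem 4 supplies the joint uncertainty bounds that were set aside in [1] as computationally hard.

*Paper organization.* Sections 2 and 3 give the notation and the problem. Section 4 describes the method, Section 5 its optimality, and Section 6 the uncertainty bounds. Section 7 concludes. Proofs are in the Appendix.

## 2 Notation and preliminaries

Let $X=[0,1]^n$ and let $|\cdot|$ be the maximum norm. The exponents $p,q$ are positive integers or $\infty$. Put $f^{(0)}=f$ and $f^{(i)}=\partial f/\partial x_i$. The Sobolev space $\mathcal S_{1p}=W^{1,p}(X)$ has norm $\|f\|_{\mathcal S}=\sum_{i=0}^n\|f^{(i)}\|_p$.

A *jet* on a finite set $Y$ is a map $v=(v_0,\dots,v_n):Y\to\mathbb R^{n+1}$. The jet of $f$ is $(f^{(0)},\dots,f^{(n)})|_Y$. Write
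$$\mathrm{Tay}_v(x,y)=v_0(y)-v_0(x)-\textstyle\sum_{i\ge1}v_i(x)(y_i-x_i).$$
We use three standard facts.

**(F1) Whitney extension** [14, Ch. VI]. Suppose that $|\mathrm{Tay}_v(x,y)|\le A|x-y|^2$ and $|v_i(x)-v_i(y)|\le A|x-y|$ for $i\ge1$ and $x,y\in Y$. Then $v$ is the jet of a $C^1$ function whose gradient is $C(n)A$-Lipschitz.

**(F2) Whitney partitions.** Let $\rho:X\to(0,1]$ be $\frac18$-Lipschitz. There are finitely many points $c_\alpha\in X$ and a smooth partition of unity $\phi_\alpha\ge0$ on $X$ such that, with $\rho_\alpha=\rho(c_\alpha)$:

- $\phi_\alpha$ is supported in $W_\alpha=\{x\in X:|x-c_\alpha|\le\rho_\alpha\}$, and $|\nabla^j\phi_\alpha|\le C(n)\rho_\alpha^{-j}$ for $j\le2$;
- on $W_\alpha^*=\{x\in X:|x-c_\alpha|\le2\rho_\alpha\}$ we have $\frac34\le\rho/\rho_\alpha\le\frac54$;
- each $W_\alpha^*$ meets at most $C(n)$ others, whose indices we call the *neighbors* of $\alpha$.

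To construct these, take a maximal family of disjoint cubes of radii $\rho_\alpha/8$. The cubes of radii $\rho_\alpha/2$ then cover $X$. Normalize bump functions equal to one on them.

**(F3) Convex programs** [15]. Consider minimizing a convex function over a rational polytope subject to further convex constraints, all functions being polynomial-time computable. The ellipsoid method either certifies infeasibility, or finds a point of the polytope whose objective and constraints exceed the optimal value and the bounds by at most $t$. Its time is polynomial in the input length and $\log(1/t)$.

## 3 Problem formulation

The data consist of distinct sites $\tilde x_1,\dots,\tilde x_L\in X$ and samples
$$\tilde z^i_k=f_o^{(i)}(\tilde x_k)+d^i_k,\qquad \|d^i\|_q\le\mu^i,\qquad i=0,\dots,n.$$
Put $\breve\mu^i=L^{-1/q}\mu^i$.

As in [1, Theorem 4], a preliminary model $\hat f\in\mathcal S_{1p}$ is given, whose residuals $r^i=\tilde z^i-\hat f^{(i)}(\tilde x)$ satisfy $\|r^i\|_q\le\mu^i$. The residue $f_o-\hat f$ is known to lie in
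$$\mathcal B=\{u\in C^1(X):|u^{(i)}(x)-u^{(i)}(y)|\le\gamma^i|x-y|,\ i=0,\dots,n\}.$$
The Feasible Function Set $\mathrm{FFS}_{\mathcal L}$ of [1] is $\hat f+K$, where
$$K=\{u\in\mathcal B:\|r^i-u^{(i)}(\tilde x)\|_q\le\mu^i,\ i=0,\dots,n\}.$$
The set $K$ is convex and contains 0.

**Definition 1.** The worst-case error and the radius of information are
$$\mathrm{WE}(g)=\sup_{f\in\mathrm{FFS}_{\mathcal L}}\|f-g\|_{\mathcal S},\qquad \mathcal R=\inf_{g\in\mathcal S_{1p}}\mathrm{WE}(g).$$
A model $g$ is *$\kappa$-optimal* if $\mathrm{WE}(g)\le\kappa\mathcal R$.

Without Lipschitz information the radius is infinite, since any smooth function vanishing near the sites can be added to a feasible one. We therefore consider only $\mathrm{FFS}_{\mathcal L}$.

We rescale the output so that $\breve\mu^0\le1$ and $0<\underline\gamma\le\gamma^i\le1$. Every $u\in K$ has $|u|\le2\breve\mu^0$ at some site, and hence $|u|\le3$ on $X$. The sites, residuals and bounds are rational, with total binary length $N$.

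For finite $p$ we use two conditions, with a known $\sigma\in(0,1]$.

**(A1)** Some $f\in\mathrm{FFS}_{\mathcal L}$ satisfies $\|\tilde z^i-f^{(i)}(\tilde x)\|_q\le(1-\sigma)\mu^i$ for $i=1,\dots,n$.

**(A2)** $\breve\mu^i\ge\sigma\sqrt{\breve\mu^0}$ for $i=1,\dots,n$.

Condition (A1) holds with $f=f_o$ if the derivative noise bounds include a safety factor. No margin is required for $\mu^0$.

Condition (A2) matches the accuracy that numerical differentiation can guarantee. Indeed, a perturbation proportional to $\breve\mu^0\sin(x_i/\sqrt{\breve\mu^0})$ has bounded curvature and is hidden by the output noise, yet it changes a derivative by order $\sqrt{\breve\mu^0}$.

**Problem 1.** Given $\varepsilon>0$, compute a model $g$ and a number $\hat{\mathcal R}$ such that
$$\mathrm{WE}(g)\le\hat{\mathcal R}\le(1+\varepsilon)\mathcal R.\tag{1}$$

Constants $C$ depend only on $n,p,q,\underline\gamma$, and on $\sigma$ when (A1) and (A2) are assumed. Subscripts indicate further dependence.

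## 4 Identification method

### 4.1 Discretization and main iteration

Let $\eta$ be small, with $1/\eta$ an integer. Put $h=1/\lceil L^{1/n}\rceil$ and $M=1/(\eta h)$. Divide $X$ into $M^n$ equal cells with centers $y_m$, $m\in\{1,\dots,M\}^n$. The model will be $\hat f+g_a$, where
$$g_a(x)=\sum_m a_m\prod_{j=1}^n\mathsf b\big((M-2)x_j-m_j+3\big)$$
and $\mathsf b$ is the quadratic cardinal B-spline on $[0,3]$.

Let $E$ consist of the sites and the centers. Let $s$ be the least distance between distinct points of $E$, and put
$$\tau=\eta s^2,\qquad d(x)=\max(s,\mathrm{dist}(x,E)).$$
Form $Y$ by adding to $E$, for each $j$ with $s\le2^{-j}\le1$, the points of $X\cap\eta^22^{-j}\mathbb Z^n$ within $2^{1-j}$ of $E$. Then $\mathrm{dist}(x,Y)\le\eta^2d(x)$ on $X$, and $Y$ has at most $C\eta^{-3n}L\log(2/s)$ points.

Let $P$ be the polytope of jets on $Y$ satisfying, for all $x,y\in Y$,
$$\begin{gathered}|v_0(x)|\le3,\qquad |v_i(x)|\le\gamma^0\ \ (i\ge1),\\ |v_i(x)-v_i(y)|\le\gamma^i|x-y|\ \ (i\ge0),\qquad |\mathrm{Tay}_v(x,y)|\le2n|x-y|^2.\end{gathered}\tag{2}$$
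It contains the jet of every $u\in K$.

Put $\partial_0a=a$, and $(\partial_ia)_m=M(a_{m+e_i}-a_m)$ for $m_i<M$. For an array $b$, let $[b]_p=(M^{-n}\sum_m|b_m|^p)^{1/p}$, summing over the indices where $b$ is defined, and let $[b]_\infty=\max_m|b_m|$. Define
$$F(v,a)=\sum_{i=0}^n\big[v_i(y_m)-(\partial_ia)_m\big]_p,\qquad \Psi(a)=\sup_{u\in K}F(u,a),$$
where functions are identified with their jets.

**Method 1.** Start from $a^1=0$, and let $I=M^{2n+4}$.

1. For $j=1,\dots,I$, compute a nearly worst-case jet $v^j$ for $a^j$ as in Section 4.2. Subtract from $a^j$ a subgradient of $F(v^j,\cdot)$ at $a^j$, multiplied by $M^{-3}$. Project onto the ball $\|a\|_2\le(n+3)M^n$ to obtain $a^{j+1}$.
2. Let $\bar a$ and $\bar F$ be the averages of $a^j$ and of $F(v^j,a^j)$ over $j\le I$. Return $g=\hat f+g_{\bar a}$ and $\hat{\mathcal R}=(1+C_0\eta)\bar F$, for a sufficiently large constant $C_0$.

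### 4.2 Search for a nearly worst-case jet

For $p=\infty$, the function $F(\cdot,a)$ is a maximum of at most $(2M^n)^{n+1}$ affine functions. Following [6], maximize each of them over
$$P_{\rm data}=\{v\in P:\|r^i-v_i(\tilde x)\|_q\le\mu^i,\ i=0,\dots,n\}$$
with tolerance $\tau$, and return the best jet.

Now let $p<\infty$. Let the integers $T$ and $D$ be those of Lemma 4; they do not depend on the data.

*Trees and tiles.* For each shift $\xi\in\{0,\dots,T-1\}$, repeatedly bisect the root cube $[-\xi/T,2-\xi/T)^n$. The half-open cubes $Q$ of side $\ell(Q)\ge1/M$ form a tree with $H\le C_\eta\log(2L)$ levels and at most $C_\eta L$ cubes. The *cells* of $Q$ are its dyadic subcubes of side $2^{-D}\ell(Q)$. A *tile* is a pair $(Q,S)$, where $S$ is a union of cells of $Q$.

*Pieces.* Put $d_S(y)=\mathrm{dist}(y,X\setminus S)$, which is $\infty$ if $S\supseteq X$. A *piece* on $(Q,S)$ is a jet on $Y\cap S$ which, after division by $1+\eta$, satisfies (2) on $Y\cap S$ and
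$$|v_i(y)|\le\gamma^id_S(y)\ \ (i\ge0),\qquad |v_0(y)|\le n\,d_S(y)^2.\tag{3}$$

*Labels.* Let $\delta_Q=\eta2^{-D}\ell(Q)$, and fix a maximal $\delta_Q$-separated subset of $Y\cap S$. A *label* prescribes an interval $[j\delta_Q,(j+1)\delta_Q]$, $j\in\mathbb Z$, for each $v_i$ at each point of this subset. Pieces satisfy $|v_i|\le6\ell(Q)$, so at most $C_\eta$ labels are needed. Two pieces with a common label differ by at most $5\delta_Q$ in every entry.

*Scores and costs.* For a jet on a region $Z$, define
$$A_i=M^{-n}\sum_{y_m\in Z}\big(|v_i(y_m)-(\partial_ia)_m|^p+M^{-p}\big)\quad(i\ge0).$$
For $q<\infty$, also define
$$B_0=\sum_{\tilde x_k\in Z}|r^0_k-v_0(\tilde x_k)|^q,\qquad B_i=\sum_{\tilde x_k\in Z}\Big(\frac{|r^i_k-v_i(\tilde x_k)|^q}{(\mu^i+\tau)^q}+\frac\eta L\Big)\quad(i\ge1).$$
These quantities are additive over disjoint regions.

**Algorithm 1.**

1. *Library.* Consider every tile, every label, and every choice of $b_1,\dots,b_n$ among the powers of $1+\eta$ in $[\eta/L,3]$. Minimize $B_0$ over the pieces with that label and with $B_i\le b_i$. Use (F3) with tolerance $\min(\eta^2,\tau^q)/L$, and store the solution if one is found.
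2. *Lists.* A state is a pair $(Q,Z)$, where $Z$ is a union of cells of $Q$. It represents the part of $Q$ left free by larger cubes. Working upward from the leaves, build a list of jets on $Y\cap Z$ for each state. To do so, combine in all possible ways:
   - a tile $(Q,S)$ with $S\subseteq Z$, possibly empty, and a library piece on it;
   - an entry of the list of $(Q',(Z\setminus S)\cap Q')$ for each child $Q'$ of $Q$.

   At a leaf, use the zero jet on $Z\setminus S$.
3. *Trimming.* As each list is built, group its entries by rounding $A_0,\dots,A_n,B_1,\dots,B_n$ down to powers of $1+\eta/H$, leaving zeros unchanged. From each group keep one entry with the least $B_0$.
4. *Selection.* Consider the lists, over all shifts, for which $Q=Z$ is the root. Among their entries with $B_0\le(\mu^0)^q+\tau^q$ and $B_i\le(1+\eta)^{q+5}$ for $i\ge1$, return one maximizing $\sum_iA_i^{1/p}$.

For $q=\infty$, omit the costs. In step 1, use linear programming to store one piece per label, if one exists, satisfying $|r^0_k-v_0(\tilde x_k)|\le\mu^0$ and $|r^i_k-v_i(\tilde x_k)|\le(1+\eta)\mu^i$, $i\ge1$, at the sites in $S$.

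## 5 Optimality analysis

### 5.1 Optimality within a factor 1+ε

The following is the main result.

**Theorem 1.** Let $p<\infty$, let $q$ be arbitrary, and assume (A1) and (A2). For every $\varepsilon\in(0,1)$, Method 1 with $\eta$ a sufficiently small multiple of $\varepsilon$ returns $g$ and $\hat{\mathcal R}$ satisfying (1). The correction $g-\hat f$ is a $C^1$ spline with at most $C\varepsilon^{-n}L$ coefficients. The running time is at most $C_\varepsilon N^c$, where $c$ is an absolute constant.

**Proof.** See the Appendix. □

The guarantee has no additive term. Its constants are independent of the positions of the sites, and remain bounded as $L\to\infty$ and the noise bounds tend to zero.

If the derivatives are not measured, set $r^i=0$ and $\mu^i=L$ for $i\ge1$. These constraints hold throughout $\mathcal B$, and (A1) and (A2) hold with $f=\hat f$ and $\sigma=1$. This gives the following.

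**Corollary 1.** If only function values are measured, the conclusion of Theorem 1 holds without (A1) and (A2).

For the uniform Sobolev norm, the two conditions are never needed.

**Theorem 2.** Let $p=\infty$ and let $q$ be arbitrary. Method 1 with $\eta$ a sufficiently small multiple of $\varepsilon$ achieves (1). For fixed $n,q,\underline\gamma$, its running time is polynomial in $N$ and $1/\varepsilon$.

**Proof.** See the Appendix. □

### 5.2 Necessity of the noise conditions

The next result concerns the model alone, without the certificate $\hat{\mathcal R}$. We require only that the model be usable in the following sense: the $\mathcal L_p$ distance on a box between $g^{(1)}$ and an affine function can be computed to relative accuracy $t$, in time polynomial in the description length and $1/t$. Splines of bounded degree have this property.

**Theorem 3.** Let $n\ge3$, $p<\infty$ and $q=\infty$. There are $\gamma^0,\dots,\gamma^n\in(0,1]$ and $\varepsilon_0>0$ with the following property. Unless P = NP, no polynomial-time algorithm returns a $(1+\varepsilon_0)$-optimal model throughout either of these classes of instances with $\hat f=0$.

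- **(a)** For any fixed $\theta>\frac12$, the instances with $\tilde z^i=0$ and $(\mu^0)^\theta\le\mu^i\le2(\mu^0)^\theta$ for $i\ge1$. These satisfy (A1) with $\sigma=1$.
- **(b)** The instances with $\mu^i=1$ for $i\ge1$. These satisfy (A2) with $\sigma=1$.

**Proof.** See the Appendix. □

In the setting of Theorem 3, suppose that (A1) holds and that $\mu^i$ is of order $(\mu^0)^\theta$. If P ≠ NP, then every factor $1+\varepsilon$ is attainable in polynomial time if and only if $\theta\le\frac12$.

## 6 Uncertainty bounds

The bounds of [1, Theorem 5] require $q=\infty$, and they bound each $f_o^{(i)}$ using only its own samples. The tightest bounds based on all the information are
$$\hat f^{(i)}(x)-U^i_-(x)\le f_o^{(i)}(x)\le\hat f^{(i)}(x)+U^i_+(x),\qquad U^i_\pm(x)=\sup_{u\in K}\pm u^{(i)}(x)\ge0.$$
Add the point $x$ to $E$ before constructing $Y$, and define
$$\hat U^i_\pm(x)=\max_{v\in P_{\rm data}}\pm v_i(x).$$
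This convex program has polynomial size for fixed $n$. It is a linear program for $q\in\{1,\infty\}$ and a second-order cone program for $q=2$.

**Theorem 4.** For every $q$, $x$ and $i$, and without (A1) or (A2),
$$U^i_\pm(x)\le\hat U^i_\pm(x)\le(1+C\eta)U^i_\pm(x).$$

**Proof.** See the Appendix. □

The gain over [1] can be arbitrarily large. Take $n=1$, $\hat f=0$, and exact zero samples of the function and its derivative at the origin. The upper bound of [1] on $f_o(x)$ is $\gamma^0x$, whereas $U^0_+(x)\le\gamma^1x^2/2$.

## 7 Conclusions

In fixed dimension, the almost-optimality factor 2 for Sobolev identification can be replaced by $1+\varepsilon$ in polynomial time. For finite $p$ and $n\ge3$, neither of the noise conditions used can be removed unless P = NP.

These are complexity results, proved for a cubic domain. The constant $C_\varepsilon$ in Theorem 1 is very large, and we do not claim that Algorithm 1 is practical. Two questions remain open: whether (A1) and (A2) are needed for $n\le2$, and which factors between $1+\varepsilon_0$ and 2 are attainable without them.

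## Appendix: Theorem proofs

Since $X$ is convex, a function with Lipschitz gradient lies in $\mathcal B$ exactly when $\sum_{j\ge1}|\partial u^{(i)}/\partial x_j|\le\gamma^i$ almost everywhere, for all $i\ge0$. Define the relaxed set
$$K_\lambda=\{u\in(1+\lambda)\mathcal B:\ \|r^0-u(\tilde x)\|_q\le\mu^0,\ \ \|r^i-u^{(i)}(\tilde x)\|_q\le(1+\lambda)\mu^i\ (i\ge1)\}.$$

### A.1 Discretization lemmas

**Lemma 1.** Let $v\in(1+\lambda)P$ with $0\le\lambda\le1$. Every jet on $E$ that differs from $v$ by at most $2\tau$ in each entry is the jet of some $u\in(1+\lambda+C\eta)\mathcal B$.

*Proof.* By (F1), extend $v$ to a function $G$ with $|\nabla G|,|\nabla^2G|\le C$ on $X$. The function
$$V_i(x)=\min_{y\in Y}\big(v_i(y)+(1+\lambda)\gamma^i|x-y|\big)$$
is $(1+\lambda)\gamma^i$-Lipschitz and equals $G^{(i)}$ on $Y$. Hence $|G^{(i)}-V_i|\le C\eta^2d$.

Apply (F2) to $\rho=d/8$. Fix a smooth probability density $\omega$ supported in the interior of $X$. With $t=\eta\rho_\alpha$, put
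$$G_\alpha(x)=\int G((1-t)x+ty)\,\omega(y)\,dy+\text{const},$$
choosing the constant so that $G_\alpha(c_\alpha)=G(c_\alpha)$. On $W_\alpha$ we have
$$|\nabla(G_\alpha-G)|\le C\eta\rho_\alpha,\qquad |G_\alpha-G|\le C\eta\rho_\alpha^2.$$

Write $G^{(i)}=V_i+(G^{(i)}-V_i)$. Averaging does not increase the Lipschitz constant of the first term. It turns the second into a function with gradient at most $C\eta^2\rho_\alpha/t=C\eta$ on $W_\alpha$. So $G_\alpha^{(i)}$ is $((1+\lambda)\gamma^i+C\eta)$-Lipschitz on $W_\alpha$.

Let $u_1=\sum\phi_\alpha G_\alpha$. Since $\sum\nabla\phi_\alpha=0$, the estimates on $G_\alpha-G$ give $\nabla^ju_1=\sum\phi_\alpha\nabla^jG_\alpha+O(\eta)$ for $j=1,2$. Thus $u_1\in(1+\lambda+C\eta)\mathcal B$.

On $E$ we have $d=s$. There, the value and gradient of $u_1$ differ from the prescribed ones by at most $C\eta s^2$ and $C\eta s$. Correct them by affine functions multiplied by disjointly supported bumps of radius $s/3$. The first and second derivatives of the correction are $O(\eta)$. □

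**Lemma 2.** We have $\min\Psi\le\mathcal R+C/M$ and
$$\mathrm{WE}(\hat f+g_a)\le(1+C/M)\Psi(a)+C/M.$$
Moreover, $F(u,0)\le\|u\|_{\mathcal S}+C/M$ for $u\in3\mathcal B$.

*Proof.* Let $\Pi f$ be the array of cell means of $f$, and put $[a]=\sum_i[\partial_ia]_p$. Each $(\partial_i\Pi f)_m$ is a mean of $f^{(i)}$ against a probability density supported within $2/M$ of $y_m$. For fixed $i$, these densities sum to at most $M^n$. Jensen's inequality gives $[\Pi f]\le\|f\|_{\mathcal S}$. For $u\in3\mathcal B$ we also have
$$\big|F(u,a)-[\Pi u-a]\big|\le C/M.$$
Taking $a=\Pi(g-\hat f)$ for an arbitrary model $g$ proves the first claim. Taking $a=0$ proves the last.

By the differentiation formula for B-splines, $g_a^{(i)}=\sum_m(\partial_ia)_m\mathsf b_{i,m}$, multiplied by $1-2/M$ if $i\ge1$. Here the $\mathsf b_{i,m}$ form a nonnegative partition of unity on $X$. Each has integral at most $(M-2)^{-n}$ and is supported within $C/M$ of $y_m$. Hence $\|g_a\|_{\mathcal S}\le(1+C/M)[a]$, and $\|g_{\Pi u}-u\|_{\mathcal S}\le C/M$ for $u\in\mathcal B$. The second claim follows from $u-g_a=(u-g_{\Pi u})+g_{\Pi u-a}$. □

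**Lemma 3.** We have $h\le C\mathcal R$, and therefore $\tau\le1/M\le C\eta\mathcal R$. Every $u\in K$ has $\|u\|_{\mathcal S}\le2\mathcal R$. If (A1) holds and $\lambda\le\sigma/4$, every $u\in K_\lambda$ has $\|u\|_{\mathcal S}\le5\mathcal R$ and lies within $C\lambda\mathcal R$ of $K$.

*Proof.* The bound $2\mathcal R$ holds because $0\in K$.

Divide $X$ into cubes of side $h/2$. At least half of them have no site in their interior. In each of these, place a bump whose height is a small constant times $h^2$. The sum lies in $K$ and has norm at least $h/C$.

Let $\hat f+u_*$ be the function in (A1). For $u\in K_\lambda$, put $c=1-\lambda-\lambda/\sigma\ge\frac12$ and $u'=cu+(\lambda/\sigma)u_*$. This is a convex combination of $u$, $u_*$ and $0$, so it satisfies the output constraint. The inequalities
$$c(1+\lambda)+\lambda/\sigma\le1,\qquad c(1+\lambda)+(\lambda/\sigma)(1-\sigma)+\lambda\le1$$
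give the Lipschitz and the derivative constraints. Thus $u'\in K$, and both remaining claims follow. □

### A.2 Decomposition of feasible functions

**Lemma 4.** Let $p<\infty$ and assume (A1) and (A2). For each small $\eta$ there are integers $T,D\le C_\eta$ with the following property. For every $u\in K$ there exist:

- tiles $(Q,S_Q)$, with distinct cubes from one tree and with pairwise disjoint sets $S_Q$;
- functions $u_Q\in(1+\eta)\mathcal B$, compactly supported in $S_Q\cap X$, with $|u_Q|\le3$;
- a 1-Lipschitz function $\rho>0$ on $X$,

such that $u'=\sum u_Q$ satisfies
$$u'\in K_\eta,\qquad \|u-u'\|_{\mathcal S}\le\eta\mathcal R,\qquad \|\rho\|_p\le C\mathcal R,\qquad \ell(Q)\le2^{D+1}\rho\ \text{ on }S_Q\cap X.$$

*Proof.* Put
$$\rho=c_0\Big(h^2+|u|+\sum_{i\ge1}(u^{(i)})^2\Big)^{1/2}.$$
The expression in parentheses has gradient at most $C|\nabla u|$. For small $c_0=c_0(n)$, the function $\rho$ is therefore $\frac18$-Lipschitz and at most 1. Also $|u|\le C\rho^2$ and $|\nabla u|\le C\rho$. Take the partition (F2) for $\rho$.

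*Step 1: multiplication by a cutoff.* Let $\chi:X\to[0,1]$ be smooth, with $|\nabla^j\chi|\le Ct\rho^{-j}$ for $j=1,2$. The product rule gives $\chi u\in(1+Ct)\mathcal B$ and
$$|(\chi u)^{(i)}-\chi u^{(i)}|\le Ct\sqrt{|u|}\le Ct\rho.\tag{4}$$
We have $\|u^{(i)}(\tilde x)\|_q\le2\mu^i$ for all $i$. By Cauchy–Schwarz and (A2),
$$\big\|\sqrt{|u(\tilde x)|}\big\|_q\le L^{1/q}\sqrt{2\breve\mu^0}\le C\mu^i\qquad(i\ge1).$$
Consequently $\chi u\in K_{Ct}$, provided that
$$\|r^0-(\chi u)(\tilde x)\|_q\le\mu^0,\qquad \|r^i-(\chi\, u^{(i)})(\tilde x)\|_q\le(1+Ct)\mu^i\quad(i\ge1).\tag{5}$$

For $q=\infty$, (5) always holds, by convexity at each site. For $q<\infty$, put $\kappa_k=|r^0_k-u(\tilde x_k)|^q-|r^0_k|^q$. Convexity gives
$$\|r^0-(\chi u)(\tilde x)\|_q^q\le\|r^0\|_q^q+\sum_k\chi(\tilde x_k)\kappa_k.$$
Both $0$ and $u$ are feasible. So the first inequality in (5) holds whenever
$$\sum_k\chi(\tilde x_k)\kappa_k\le c\sum_k\kappa_k\quad\text{for some }c\in[0,1].\tag{6}$$

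*Step 2: the bound on $\rho$.* Split the indices $\alpha$ into $C$ classes so that no two neighbors share a class. For one class, let $\omega=\sum\omega_\alpha$, where $\omega_\alpha$ is supported in $W_\alpha^*$, equals $(x_1-c_{\alpha,1})/\rho_\alpha$ on $W_\alpha$, and satisfies $|\nabla^j\omega_\alpha|\le C\rho_\alpha^{-j}$ for $j\le2$.

Take $\chi=\frac12\pm t\omega$, with $t$ a small constant. For $q<\infty$, one of the two signs gives (6) with $c=\frac12$. The second inequality in (5) holds because $u/2\in K$. Thus $\chi u\in K_{Ct}$, and Lemma 3 yields $\|\omega u\|_{\mathcal S}\le C\mathcal R$.

On each $W_\alpha$ of the class, $|u|/\rho_\alpha\le|(\omega u)^{(1)}|+|u^{(1)}|$. Summing over the classes gives $\|u/\rho\|_p\le C\mathcal R$. The definition of $\rho$ implies $\rho\le C(h+|u|/\rho+|\nabla u|)$. Hence $\|\rho\|_p\le C\mathcal R$.

*Step 3: random cuts in scale and position.* Now let $t$ be small in terms of $\eta$. Let $T\ge t^{-2}$ be odd, and put $D=2T+1$. Choose $\xi,\zeta$ independently and uniformly from $\{0,\dots,T-1\}$.

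Put $j_\alpha=\log_2(1/\rho_\alpha)$, and let $b_\alpha$ be the largest element of $\zeta+T\mathbb Z$ not exceeding $j_\alpha$. If $b_\alpha\ge T$, let $Q_\alpha$ be the cube of side $2^{T-b_\alpha}$ that contains $c_\alpha$ in the tree with shift $\xi$. Otherwise let $Q_\alpha$ be the root. In both cases
$$2^{-D}\ell(Q_\alpha)\le\rho_\alpha\le\ell(Q_\alpha).\tag{7}$$
The cube does belong to the tree, since $\rho_\alpha\ge c_0h\ge1/M$ for small $\eta$.

With $\psi(z)=\min(1,t\max(z-5,0))$, define
$$\pi_\alpha=\psi\big(\mathrm{dist}(j_\alpha,\zeta+T\mathbb Z)\big)\,\psi\big(2^{b_\alpha}\mathrm{dist}(c_\alpha,\partial Q_\alpha)\big),$$
omitting the second factor for the root.

Suppose that $\pi_\alpha>0$ and that $\beta$ is a neighbor of $\alpha$. Since $|j_\alpha-j_\beta|<1$, we have $b_\beta=b_\alpha$, and hence $|c_\alpha-c_\beta|\le4\cdot2^{-b_\alpha}$. Therefore
$$Q_\beta=Q_\alpha,\qquad W_\alpha^*\subset Q_\alpha.\tag{8}$$
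It follows that all neighbors satisfy $|\pi_\alpha-\pi_\beta|\le5t$.

Call $\alpha$ *bad* if $\pi_\alpha\ne1$. The first factor differs from 1 with probability at most $C/(tT)$. Since $T$ is odd, $2^j\xi/T$ modulo 1 is uniform on the multiples of $1/T$ for every integer $j\ge0$. So, given $\zeta$, the second factor differs from 1 with probability at most $C(2^{-T}/t+1/T)$. Each $\alpha$ is thus bad with probability at most $Ct$.

For $q<\infty$, put $\bar\kappa_\alpha=\sum_k\phi_\alpha(\tilde x_k)\kappa_k$. Consider the $n+2$ families of nonnegative weights
$$w_\alpha=\int\phi_\alpha\rho^p,\qquad w_\alpha=\sum_k\phi_\alpha(\tilde x_k)|u^{(i)}(\tilde x_k)|^q\ \ (i\ge1),\qquad w_\alpha=\max(-\bar\kappa_\alpha,0).$$
For $q=\infty$ use only the first. By Markov's inequality, we can fix $\xi,\zeta$ so that, for every family,
$$\sum_{\alpha\text{ bad}}w_\alpha\le C_1t\sum_\alpha w_\alpha.\tag{9}$$

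*Step 4: preserving the output constraint.* Put $\pi'_\alpha=(1-C_1t)\pi_\alpha$ if $q<\infty$ and $\bar\kappa_\alpha>0$. Otherwise put $\pi'_\alpha=\pi_\alpha$. Let
$$\chi=\sum\pi'_\alpha\phi_\alpha,\qquad u'=\chi u.$$
Neighboring coefficients differ by at most $Ct$, so $|\nabla^j\chi|\le Ct\rho^{-j}$ for $j=1,2$.

For $q<\infty$, treat the positive and negative $\bar\kappa_\alpha$ separately, using (9) for the negative ones. This gives
$$\sum_k\chi(\tilde x_k)\kappa_k=\sum_\alpha\pi'_\alpha\bar\kappa_\alpha\le(1-C_1t)\sum_\alpha\bar\kappa_\alpha,$$
which is (6).

Next, $0\le1-\chi\le\min(1,\,C_1t+\sum_{\rm bad}\phi_\alpha)$. By (9),
$$\|(1-\chi)\rho\|_p^p\le Ct\|\rho\|_p^p,\qquad \|((1-\chi)u^{(i)})(\tilde x)\|_q^q\le Ct(\mu^i)^q\quad(i\ge1,\ q<\infty).$$
Step 1, applied with $t^{1/q}$ in place of $t$ if $q<\infty$, shows that $u'\in K_\eta$ for small $t$. By (4) and Step 2, $\|u-u'\|_{\mathcal S}\le Ct^{1/p}\mathcal R\le\eta\mathcal R$ for small $t$.

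*Step 5: the tiles.* For each cube $Q$, consider the indices with $Q_\alpha=Q$ and $\pi_\alpha>0$. Let $u_Q=u\sum\pi'_\alpha\phi_\alpha$ over these indices, and let $S_Q$ be the union of the cells of $Q$ that meet their sets $W_\alpha$.

By (7) and (8), $S_Q\cap X$ contains these $W_\alpha$ and is contained in the union of the corresponding $W_\alpha^*$. This gives $\ell(Q)\le2^{D+1}\rho$ on $S_Q\cap X$. By (8), the sets $S_Q\cap X$ are pairwise disjoint. So are the sets $S_Q$, since intersecting dyadic cells are nested and every chosen cell meets $X$.

The functions $u_Q$ have disjoint compact supports, so each agrees locally with $u'$ or with 0. Hence $u_Q\in(1+\eta)\mathcal B$. □

### A.3 Proofs of Theorems 1, 2 and 4

**Lemma 5.** Under the hypotheses of Theorem 1 or of Theorem 2, the jet $v$ returned for $a$ in Section 4.2 satisfies
$$F(v,a)\ge(1-C\eta)\Psi(a)-C\eta\mathcal R,\tag{10}$$
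$$F(v,a')\le\Psi(a')+C\eta\mathcal R\quad\text{for every }a'.\tag{11}$$

*Proof.* Let $p=\infty$. Then (10) holds because $P_{\rm data}$ contains the jets of $K$. Changing entries of $v$ by at most $\tau$ restores the noise constraints exactly. Lemma 1 realizes the changed jet on $E$ by some $u\in(1+C\eta)\mathcal B$. Since 0 also satisfies the noise constraints, $u/(1+C\eta)\in K$. Lemmas 2 and 3 give (11).

Let $p<\infty$. Call a jet a *mosaic* if it consists of library pieces on disjoint tiles with distinct cubes of one tree, and is zero elsewhere. Without trimming, Algorithm 1 would list all mosaics.

*Proof of (11).* We first check that a mosaic lies in $(1+\eta)P$. Divide it by $1+\eta$, and take points $x,y$ that are not in a common tile. Let $d_x,d_y$ be their distances $d_S$ in their own tiles, with value 0 for an uncovered point. Following the segment from $x$ to $y$ shows that $d_x+d_y\le|x-y|$. Now (3) gives the Lipschitz inequalities of (2), and
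$$|\mathrm{Tay}_v(x,y)|\le n(d_x^2+d_y^2)+nd_x|x-y|\le2n|x-y|^2.$$

By the selection rule, or by the library constraints if $q=\infty$, changing entries of $v$ by at most $2\tau$ yields the noise constraints of $K_{C\eta}$. Lemma 1 realizes the changed jet on $E$ by some $u\in K_{C\eta}$. Lemma 3 gives $u'\in K$ with $\|u-u'\|_{\mathcal S}\le C\eta\mathcal R$. By Lemma 2,
$$F(v,a')\le F(u',a')+F(u-u',0)+C\tau\le\Psi(a')+C\eta\mathcal R.$$

*Proof of (10).* Take $u\in K$ and its decomposition $u'=\sum u_Q$ from Lemma 4. The jet of $u_Q$ is a piece, because $u_Q$ and its gradient vanish outside $S_Q$. For $q<\infty$, the total costs of $u'$ satisfy $B_0\le(\mu^0)^q$ and $B_i\le(1+\eta)^{q+1}\le2$.

Replace each piece by the library piece with the same label, choosing each $b_i$ by rounding its cost $B_i$ upward. This multiplies $B_i$ by at most $(1+\eta)^2$. Tiles without sites have zero cost, and at most $L$ tiles contain sites. So $B_0$ increases by at most $\tau^q$ in total.

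At a point $y\in Y\cap S_Q$, the entries change by at most $5\delta_Q\le10\eta\rho(y)$. Since $[\rho(y_m)]_p\le\|\rho\|_p+1/M\le C\mathcal R$, the resulting mosaic $v'$ satisfies
$$F(v',a)\ge F(u,a)-C\eta\mathcal R.$$

Each level of trimming changes the scores and $B_1,\dots,B_n$ by a factor at most $1+\eta/H$, and does not increase $B_0$. By additivity and induction over the levels, a root list contains an entry that matches $v'$ in these quantities within a factor $e^\eta\le(1+\eta)^2$, with no larger $B_0$. This entry passes the selection test.

Finally, every jet satisfies $F\le\sum_iA_i^{1/p}\le F+(n+1)/M$. Taking the supremum over $u$ proves (10). □

**Proof of Theorems 1 and 2.** Let $a^*$ minimize $\Psi$. Since $0\in K$, we have $[a^*]_p\le\Psi(a^*)\le\Psi(0)\le n+3$. So $a^*$ lies in the ball of Method 1.

The subgradients of $F(v,\cdot)$ have Euclidean norm at most $3nM$. Convexity and nonexpansiveness of the projection give
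$$\|a^{j+1}-a^*\|_2^2\le\|a^j-a^*\|_2^2-2M^{-3}\big(F(v^j,a^j)-F(v^j,a^*)\big)+9n^2M^{-4}.$$
Sum over $j$, and apply (11) and Lemmas 2 and 3:
$$\bar F\le\frac1I\sum_jF(v^j,a^*)+\frac CM\le(1+C\eta)\mathcal R.$$

By (10) and convexity of $\Psi$, we have $\bar F\ge(1-C\eta)\Psi(\bar a)-C\eta\mathcal R$. Lemma 2 then gives
$$\mathrm{WE}(g)\le(1+C\eta)\bar F+C\eta\mathcal R.$$
Since $\mathcal R\le\mathrm{WE}(g)$, we conclude that $\mathrm{WE}(g)\le(1+C_0\eta)\bar F\le(1+C\eta)\mathcal R$. This is (1).

It remains to count operations. We have $M^n\le C\eta^{-n}L$, $I\le C_\eta L^6$ and $\#Y\le C_\eta N^2$.

For $p<\infty$, there are at most $C_\eta L$ tiles and states. The library needs at most $C_\eta L\log^n(2L)$ convex programs, each with $(n+1)\#Y$ variables or fewer. The nonzero quantities rounded in trimming lie between $(C_\eta L^C)^{-1}$ and $C_\eta L^C$. Each trimmed list therefore has at most $C_\eta\log^{4n+2}(2L)$ entries. A state requires at most $C_\eta\log^C(2L)\le C_\eta L$ combinations. The total time is at most $C_\eta N^c$, with $c$ absolute.

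For $p=\infty$ and fixed $n$, the number and size of the programs are polynomial in $N$ and $1/\eta$.

Computing roots, subgradients and projections to accuracy $M^{-C}$ changes these estimates only by $O(1/M)$. □

**Proof of Theorem 4.** The first inequality holds because $P_{\rm data}$ contains the jets of $K$. Conversely, Lemma 1 realizes any $v\in P_{\rm data}$ exactly on $E$, which contains $x$, by some $u\in(1+C\eta)\mathcal B$. Then $u/(1+C\eta)\in K$, which gives the second. □

### A.4 Proof of Theorem 3

We use the following result [16]. There is $\delta_0>0$ such that, given $m$ triples from a finite set, it is NP-hard to distinguish these cases:

- YES: some two-coloring leaves no triple monochromatic;
- NO: every two-coloring leaves at least $\delta_0m$ triples monochromatic.

We choose large integers $k$, $\Lambda$, $J$, in this order and independently of the instance, with $\Lambda$ a square. In this proof, constants depend only on $n$ and $p$.

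*Step 1: a network.* There is a node for each element occurring in a triple, and a common node $o$. For a triple $(z_1,z_2,z_3)$, add private nodes $\bar z,b,c,d$ and the following *gadget* of eleven edges:

- capacity 1: $oz_1,\ oz_2,\ oz_3,\ o\bar z,\ z_2b,\ bc,\ cd,\ d\bar z$;
- capacity 2: $z_3\bar z,\ ob,\ z_1c$.

Add two more nodes $\bot$ and $\top$. For each triple, take $k$ copies of its gadget edges, $k^2$ *switch* edges $\bot\top$, and one *link* from each of its eight gadget nodes to $\top$. Switch edges and links have capacity 3.

The graph is connected, so there is a closed walk traversing each edge $J$ times in each direction. From now on, each traversal counts as a separate oriented edge.

An edge $e$ of capacity $c_e$ has length $\ell_e=2\sqrt{c_e}$. Its *tent* $T_e(y)=\min(y,\ell_e-y)$ on $[0,\ell_e]$ has integral $c_e$. A *configuration* consists of:

- potentials $t_\bot\in[-6,0]$, $t_\top\in[-3,3]$, and $t_j\in[0,6]$ at all other nodes;
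- for each edge $e=(j,j')$, a 1-Lipschitz profile $\psi_e$ on $[0,\ell_e]$ that vanishes at both ends and has $\int\psi_e=t_{j'}-t_j$.

In particular $|\psi_e|\le T_e$. The *payoff* of one copy of a gadget is $\sum_e\int|\psi_e|^p$. It is at most $H_1=\sum_e\int T_e^p$, with equality exactly when $|t_{j'}-t_j|=c_e$ on all eleven edges.

Suppose equality holds, and measure potentials relative to $o$. Then each $z_i$ has potential $s_i=\pm1$, and $\bar z,b,c$ have potentials $-s_3$, $2s_2$, $s_1+2s_2$. A potential for $d$ exists exactly when $|s_1+2s_2+s_3|\le2$, that is, when the $s_i$ are not all equal. All these relative potentials lie in $[-3,3]$. In the YES case, every gadget can therefore attain $H_1$, with $t_o=3$.

By compactness, the payoff is at most $H_1-c_1$, for some $c_1>0$, whenever the three numbers $t_{z_i}-t_o$ are all nonnegative or all nonpositive. In the NO case, the average payoff is thus at most $H_2=H_1-c_1\delta_0$.

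Let $H_0\le H_2$ be the largest payoff when all gadget potentials are equal. Put $\delta=(H_1-H_2)/20$. Let $H_*=H_1$ in the YES case and $H_*=H_2$ in the NO case.

*Step 2: a center for the network.* Write $\langle\cdot\rangle=(2Jkm)^{-1}\sum_e\int(\cdot)$. Let $W=\int T_e^p$ for capacity 3. Let $\Theta$ be the tent on switch edges from $\bot$ to $\top$, its negative on the reversed switch edges, and zero on other edges. Put $\lambda=(H_*-H_0)/(2pW)$. We claim that, for large $k$, every configuration satisfies
$$\langle|\psi-\lambda\Theta/k|^p\rangle\le kW+\tfrac12(H_*+H_0)+\tfrac12\delta.\tag{12}$$

The links contribute $O(1/k)$, and the gadgets at most $H_*$. Let $z=t_\top-t_\bot\in[-3,3]$, and fix a small $\beta>0$. By symmetry, it suffices to consider switch edges oriented from $\bot$ to $\top$.

- Suppose $z\le-3+\beta$. Then $t_\top\le-3+\beta$, and the links force all gadget potentials into $[0,\beta]$. By compactness, the gadgets contribute at most $H_0+o(1)$ as $\beta\to0$. The switch edges contribute at most $kW(1+\lambda/k)^p=kW+p\lambda W+O(1/k)$.
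- Suppose $|z|\le3-\beta$. By compactness, $\int|\psi_e|^p\le W-c(\beta)$ on switch edges, with $c(\beta)>0$. The total is at most $kW-kc(\beta)+O(1)$.
- Suppose $z\ge3-\beta$. Where $\psi_e\ge0$ on a switch edge, $|\psi_e-\lambda T_e/k|\le(1-\lambda/k)T_e$. The integral of $T_e$ over the remaining set is at most $\int(T_e-\psi_e)\le\beta$. So the switch edges contribute at most $kW-p\lambda W+O(\beta+1/k)$.

Choosing $\beta$ small and then $k$ large proves (12).

*Step 3: the data set.* Number the edges along the walk by $e=0,1,\dots$, and give edge $e$ the slot $[4e,4e+4]$. The total length is $\Omega=8Jm(k^2+11k+8)$. The profile of $e$ occupies $[4e,4e+\ell_e]$. The interval $[4e+\ell_e,4e+4]$ is a *plateau* of its terminal node, and $\{0\}$ is a plateau of the initial node of the walk.

Number the nodes $j=1,2,\dots$. In the cube $[0,\Omega]^n$, the *conductor* of node $j$ is the union of:

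- the plates $\{y_1\in I,\ y_3\ge\Lambda\}$, for each plateau $I$ of $j$;
- the sets $\{y_1=\max I,\ y_2=j\Lambda\}$, for the same plateaus;
- the set $\{y_2=j\Lambda,\ y_3=0\}$.

For $J\ge\Lambda$ these sets fit in the cube. The conductors are pairwise disjoint. Any two points of a conductor are joined within it by a path of length $O(\Omega)$.

Fill $[0,1/w]^n$ with copies of this cube by reflection in its faces, where $1/w$ is a sufficiently large fixed power of $\Omega$, depending on $\theta$. Use the scaling $x=wy$, $u(x)=w^2U(y)$.

The sites are the conductor points with $y\in w\mathbb Z^n$. Put $\mu^0=3w^2$, and let each output sample be $w^2$ times the midpoint of its node's potential interval. For (a), use zero derivative samples and any admissible $\mu^i$ of polynomial length. For (b), use $\mu^i=1$ and derivative samples $\pm1$ in a checkerboard pattern. Set
$$\gamma^0=\gamma^1=1,\qquad \gamma^i=\Lambda^{-1/2}\quad(i\ge2).$$
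The instance has polynomial size, and $\hat f=0$ is consistent with it.

*Step 4: configurations give feasible functions.* Given a configuration, let $\varphi(y_1)$ equal $t_j$ on the plateaus of $j$ and have derivative $\psi_e$ on edge $e$. Let $V(y_2)$ equal $t_j$ near $j\Lambda$ and vanish near $0$ and $\Omega$, with derivatives of order $l\le2$ bounded by $C\Lambda^{-l}$. Let $\omega$ be a smooth function with values in $[0,1]$, equal to 0 near 0 and to 1 on $[1,\infty)$. Put
$$U=\omega(y_3/\Lambda)\,\varphi(y_1)+\big(1-\omega(y_3/\Lambda)\big)V(y_2).$$

On conductor $j$ we have $U=t_j$ and $\nabla U=0$. The normal derivative vanishes on the faces of the cube, so $U$ extends by reflection. The absolute row sums of its Hessian are at most $1+C/\Lambda$ in the first row and $C/\Lambda$ in the others. Each potential interval contains 0. Hence
$$\frac{w^2U(x/w)}{1+C/\Lambda}\in K.\tag{13}$$

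*Step 5: feasible functions give configurations.* Let $u\in K$. On the conductors, $|\nabla U|\le\epsilon_w$, where $\epsilon_w=C(w+w^{2\theta-1})$ in (a) and $\epsilon_w=Cw$ in (b). In (b), this follows because each derivative changes sign, weakly, between adjacent sites. Our choice of $w$ makes $\Omega\epsilon_w$ as small as we wish.

Within one cube, $U$ varies by $O(\Omega\epsilon_w)$ on each conductor. Take its value at one site of each conductor, and divide by $1+C\Omega\epsilon_w$. This gives potentials that lie in their intervals and satisfy $|t_{j'}-t_j|\le c_e$.

Now consider a segment crossing the cube in direction $y_1$, with $y_3\ge\Lambda$. On each edge, clip $U^{(1)}$ to $[-T_e,T_e]$. Then take a convex combination with $T_e$ or $-T_e$ to make its integral $t_{j'}-t_j$. This yields a configuration that differs from $U^{(1)}$ by $O(\Omega\epsilon_w)$ in $\mathcal L_1$ on each slot. The functions involved are bounded, so (12) holds for $U^{(1)}$ on the segment, up to an arbitrarily small error.

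Put $Z=w(2Jkm/\Omega)^{1/p}$. The ratio $Z/w$ depends only on $k$. Consider the model $w^2G(x_1/w)$, where $G(0)=0$, $G'=\lambda\Theta/k$ on $[0,\Omega]$, and $G$ is extended by reflection. Its error in the first derivative outside the layers $y_3<\Lambda$ is controlled by (12). The other errors are as follows.

- The error in the function values is $O(w^2(\Lambda^2+\Omega))$.
- Outside the layers, $|u^{(i)}|\le Cw(\Lambda^{-1/2}+\epsilon_w)$ for $i\ge2$, since a plate lies within distance 2.
- The layers have volume $\Lambda/\Omega$, and $|\nabla u|\le Cw\Lambda$ on them.

By the order in which $\Lambda$, $J$ and $w$ are chosen, all these are negligible relative to $Z$. Therefore
$$(\mathcal R/Z)^p\le kW+\tfrac12(H_*+H_0)+\delta.$$
Choose $\varepsilon_0$ so that $((1+\varepsilon_0)^p-1)(kW+H_1+\delta)\le\delta$. Every $(1+\varepsilon_0)$-optimal model $g$ then satisfies
$$(\mathrm{WE}(g)/Z)^p\le kW+\tfrac12(H_*+H_0)+2\delta.\tag{14}$$

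*Step 6: reading the answer from the model.* Let $\Sigma\subset X$ be the region over the switch slots and outside the layers. Extend $\Theta$ by zero on plateaus, and to the reflected cubes as a $y_1$-derivative. For a model satisfying (14), put
$$I_\pm=Z^{-p}\int_\Sigma|g^{(1)}\mp w\Theta|^p.$$
We use the inequality
$$|a+b|^p+|a-b|^p\ge2|b|^p.\tag{15}$$
Since the layers have small volume, it gives $I_++I_-\ge2kW-\delta$.

Take $t_\bot=0$, $t_\top=-3$, and all gadget potentials zero. The switch profiles are $-\Theta$. The gadget profiles can have payoff $H_0$ with either overall sign. By (13) and (15), for large $\Lambda$ and $J$,
$$(\mathrm{WE}(g)/Z)^p\ge I_-+H_0-\delta.\tag{16}$$

In the YES case, take $t_\bot=0$, $t_\top=3$, and gadget potentials equal to 3 plus or minus the relative potentials of Step 1. In the same way,
$$(\mathrm{WE}(g)/Z)^p\ge I_++H_1-\delta.\tag{17}$$

In the NO case, (14) and (16) give
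$$I_-\le kW+\tfrac12(H_2-H_0)+3\delta.$$
In the YES case, (14), (17) and the bound on $I_++I_-$ give
$$I_-\ge kW+\tfrac12(H_1-H_0)-4\delta.$$
These two thresholds are independent of the instance, and the second exceeds the first by $3\delta$.

After replacing $\Theta$ by a close rational piecewise linear approximation, we can compute $I_-$ to within $\delta$ in polynomial time. This distinguishes YES from NO. □
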